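# Varying the relaxation factor of the symmetric generalized ADMM: a unique penalty rule and its critical exponent in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric generalized alternating direction method of multipliers (SGADMM) of Liu, Duan and Sun uses the penalties $\alpha\beta$ and $(2\alpha-1)\beta$ in its two subproblems. We ask how $\beta$ should follow when $\alpha$ is changed during the run. We treat the method without proximal terms, with $\alpha$ in a compact subinterval of $(1,+\infty)$, on convex problems that have a saddle point and injective constraint operators with closed range. If $\beta_k\sqrt{2\alpha_k^2-2\alpha_k+1}$ is constant, then $\sum_k|\alpha_{k+1}-\alpha_k|^4<\infty$ guarantees weak convergence and an ergodic $\mathcal O(1/k)$ rate. The parameters thus need neither bounded variation nor a limit. In Hilbert space the exponent 4 cannot be increased. For every other Lipschitz rule $\beta=B(\alpha)$ the critical exponent is 1, and increments of size $\mathcal O(1/k)$ can cause divergence on a problem with three variables.

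**Keywords:** Alternating direction method of multipliers; convex programming; variable parameters; parametric resonance.

**AMS subject classifications.** 90C25, 65K05

## 1 Introduction

This paper concerns the linearly constrained convex program

$$\min\{\theta(x):=\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b\},\tag{1}$$

where the $\theta_i$ are closed proper convex functions on real Hilbert spaces and the $A_i$ are bounded linear operators. Constraint sets are absorbed into the $\theta_i$. A familiar instance is $\ell_1$-regularized least squares, with $\theta_1=\frac12\|\cdot\|^2$, $\theta_2$ a multiple of $\|\cdot\|_1$, and $A_1=-I$.

### 1.1 Existing algorithms

The classical ADMM [1, 2] uses one penalty in both subproblems. Liu, Duan and Sun [3] proposed SGADMM, which without its optional proximal terms is

$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}\{\theta_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac{\alpha_k\beta_k}{2}\|A_1x_1+A_2x_2^k-b\|^2\},\\
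x_2^{k+1}=\operatorname{argmin}\{\theta_2(x_2)-\langle\lambda^k,A_2x_2\rangle+\frac{(2\alpha_k-1)\beta_k}{2}\|A_1x_1^{k+1}+A_2x_2-b\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta_k[\alpha_k(A_1x_1^{k+1}+A_2x_2^k-b)+A_2(x_2^{k+1}-x_2^k)].
\end{cases}\tag{2}$$

They prove convergence for constant parameters. They mention self-adaptive adjustment without analyzing it. In their experiments each run has a fixed $\alpha$, with $\beta$ proportional to $1/(2\alpha-1)$.

In the generalized ADMM [4], the relaxation factor may vary freely in a compact subset of $(0,2)$. Variable relaxation is also understood for Douglas–Rachford splitting with two fixed unequal step sizes [5, 6]. In (2), however, $\alpha$ changes both penalties and the metric in which the iterates contract. The general convergence theorems for changing penalties or metrics rest on summability of the changes [7–12]. For (2), that approach requires $\sum|\alpha_{k+1}-\alpha_k|<\infty$.

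Recent work on penalty adaptation gives an $\mathcal O(k^{-1/2})$ bound on the best squared residual for a particular online rule [13], or treats a class of quadratic programs with sufficiently rare updates [14]. Adaptive linearized methods [15, 16] vary their steps while holding a primal-dual weight fixed. That principle is the nearest precedent for the rule found here.

### 1.2 Contributions and organization

Let $\alpha_k$ range over a compact subinterval of $(1,+\infty)$, and consider the rule

$$\beta_k=\frac{\omega}{\sqrt{2\alpha_k^2-2\alpha_k+1}},\qquad \omega>0\text{ fixed}.\tag{3}$$

Under Assumptions 2.1 and 2.2 below, we prove the following.

1. With (3), the condition $\sum|\alpha_{k+1}-\alpha_k|^4<\infty$ suffices for weak convergence and an ergodic $\mathcal O(1/k)$ rate. This covers any feedback rule with increments $\mathcal O(k^{-1/3})$.
2. No larger exponent suffices in Hilbert space, or for a bound uniform over finite-dimensional problems.
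3. For every other Lipschitz rule $\beta=B(\alpha)$, the best exponent is 1, even in finite dimension.
4. A modification of (2)–(3) that couples consecutive parameters converges with no condition on the increments.

The convergence proof adds a parameter-dependent multiple of the Lagrangian to the quadratic function used in [3]. The counterexamples apply the classical idea of parametric resonance to the slow spiral produced by two nearly parallel lines [17].

Section 2 collects identities, Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 2.1.** Each $A_i$ is injective with closed range. In finite dimension, this means full column rank.

**Assumption 2.2.** The Lagrangian $\theta(x)-\langle\lambda,A_1x_1+A_2x_2-b\rangle$ has a saddle point.

The subproblems in (2) then have unique solutions. The pairs $(\alpha_k,\beta_k)$ lie in a compact set $\mathcal P\subset(1,+\infty)\times(0,+\infty)$. The letters $C$ and $\gamma$ denote large and small positive constants that may change between lines. In Sections 2 and 3 they depend only on $\mathcal P$, as do the constants in $O(\cdot)$. We write $\Delta z_k=z_k-z_{k-1}$.

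Introduce polar coordinates by

$$a=\alpha\beta=\omega\cos\phi,\qquad \delta=(\alpha-1)\beta=\omega\sin\phi,\qquad c=a+\delta .$$

The two penalties are $a$ and $c$, and $\beta=a-\delta$. Also $\omega=\beta\sqrt{2\alpha^2-2\alpha+1}$ and $\phi=\arctan(1-1/\alpha)\in(0,\pi/4)$, so $|\Delta\phi_k|$ and $|\Delta\alpha_k|$ are comparable. Set

$$\kappa=\frac{\delta\beta}{ac},\qquad h=\frac{\delta c}{\omega^2}=\sin\phi(\sin\phi+\cos\phi),\qquad g=\frac\omega3(\sin^3\phi-\cos^3\phi).$$

Direct calculation gives

$$0<\kappa\le\tfrac14,\quad 1-\kappa=\frac{\omega^2}{ac},\quad (1-\kappa)h=\frac\delta a,\quad 0<h<1,\quad -\frac a3\le g\le0,\quad \partial_\phi g=h\,\partial_\phi\delta.\tag{4}$$

A subscript $k$ denotes the value at $(\alpha_k,\beta_k)$.

### 2.1 The mixed variational inequalities

Fix a saddle point $(x^*,\lambda^*)$ and put

$$u_k=A_1(x_1^k-x_1^*),\qquad v_k=-A_2(x_2^k-x_2^*),\qquad y_k=\lambda^k-\lambda^*,\qquad w_k=(v_k,y_k),$$

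$$e_k=u_{k+1}-v_{k+1},\qquad d_k=v_{k+1}-v_k,\qquad m_k=y_{k+1}-y_k,$$

$$p_k=y_k-a_k(e_k+d_k),\qquad q_k=c_ke_k-y_k,\qquad \rho_k^2=\|e_k\|^2+\|d_k\|^2 .$$

Thus $e_k$ is the constraint residual. By (2),

$$m_k=-a_ke_k-\delta_kd_k,\qquad p_k+q_k=\delta_ke_k-a_kd_k,\qquad y_{k+1}+q_k=\delta_k(e_k-d_k).\tag{5}$$

The functions $f_i(x_i)=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,A_i(x_i-x_i^*)\rangle$ are nonnegative. The optimality conditions of (2) say that, for all $x_1,x_2$,

$$\begin{aligned}f_1(x_1)&\ge f_1(x_1^{k+1})+\langle p_k,A_1(x_1-x_1^{k+1})\rangle,\\ f_2(x_2)&\ge f_2(x_2^{k+1})-\langle q_k,A_2(x_2-x_2^{k+1})\rangle.\end{aligned}\tag{6}$$

Define

$$\Phi_k=f_1(x_1^{k+1})+f_2(x_2^{k+1}),\qquad L_k=\Phi_k-\langle p_k,e_k\rangle,\qquad Z_k=\langle y_{k+1},v_{k+1}\rangle,$$

$$S_k=\langle p_k,u_{k+1}\rangle+\langle q_k,v_{k+1}\rangle,\qquad T_k=\langle\Delta p_k,d_k+\Delta e_k\rangle+\langle\Delta q_k,d_k\rangle\quad(k\ge1).$$

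Here $L_k$ is the Lagrangian at $(x^{k+1},\lambda^*+p_k)$ minus the optimal value. Since $d_k+\Delta e_k=u_{k+1}-u_k$, (6) shows that both summands of $S_k$ and both summands of $T_k$ are nonnegative. It also gives $0\le\Phi_k\le S_k$.

### 2.2 Two quadratic forms and their properties

Set

$$E(v,y)=\tfrac12\|y\|^2+\delta\langle y,v\rangle+\tfrac{\omega^2}2\|v\|^2=\tfrac12\|y+\delta v\|^2+\tfrac{a^2}2\|v\|^2,$$

$$D(e,d)=\tfrac{a^2}2(\|e\|^2+\|d\|^2)+a\beta\langle e,d\rangle .$$

Both forms are uniformly positive definite on $\mathcal P$, since $0<\beta<a$. The form $E$ is $a/2$ times the squared $H$-norm of [3], and the next lemma restates the identity behind the contraction proof there.

**Lemma 2.1.** For any vectors $v,y,e,d$, with $m=-ae-\delta d$,

$$E(v+d,y+m)-E(v,y)=-D(e,d)-a\big[\langle y-a(e+d),v+d+e\rangle+\langle ce-y,v+d\rangle\big].\tag{7}$$

Moreover, $E(d,m)=\frac{a^2}2(\|e\|^2+\|d\|^2)$ and

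$$D(e,d)=\tfrac12\|m\|^2+\tfrac12(\beta^2+2\delta^2)\|d\|^2+(\delta-\beta)\langle m,d\rangle.\tag{8}$$

**Proof.** Put $z=y+\delta v$. The left side of (7) equals
$$-a\langle z,e\rangle+a^2\langle v,d\rangle+\tfrac{a^2}2(\|e\|^2+\|d\|^2).$$
The bracket equals $\langle z,e\rangle-a\langle v,d\rangle-a(\|e\|^2+\|d\|^2)-\beta\langle e,d\rangle$. This proves (7). The other identities follow from $ae=-(m+\delta d)$. $\square$

## 3 Algorithm and convergence results

### 3.1 Algorithm

**Algorithm 3.1.** SGADMM with variable parameters

*Step 0.* Choose $\mathcal P$ and $(x_2^0,\lambda^0)$. Set $k=0$.

*Step 1.* Choose $(\alpha_k,\beta_k)\in\mathcal P$, possibly using the previous iterates.

*Step 2.* Perform (2), increase $k$ by one, and return to Step 1.

We measure the movement of the parameters by

$$\Sigma=\sum_{k\ge1}\big(|\Delta\alpha_k|^4+|\Delta\omega_k|\big).$$

Under rule (3), the second summand vanishes.

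### 3.2 Global convergence

Let $E_k=E(v_k,y_k)$ and $D_k=D(e_k,d_k)$, both with the parameters of step $k$. By (7),

$$E_{k+1}-E_k=-a_kS_k-D_k+\Delta\delta_{k+1}Z_k+\tfrac12(\omega_{k+1}^2-\omega_k^2)\|v_{k+1}\|^2.\tag{9}$$

Identity (7) also gives the first of the following bounds:

$$\|w_{k+1}\|+\rho_k\le C\|w_k\|,\qquad S_k+|L_k|+|Z_k|\le C\rho_k\|w_k\|\le C\rho_k(\|w_{k+1}\|+\rho_k).\tag{10}$$

The second follows from (5) and $S_k=\langle p_k,e_k\rangle+\langle p_k+q_k,v_{k+1}\rangle$.

The difficult term in (9) is $\Delta\delta_{k+1}Z_k$. We will show that $Z_k$ tracks $h_kL_k$ and that $L_k$ changes only at second order in the residual. This allows a summation by parts.

Put

$$\epsilon_k=\sup_{j\ge0}2^{-j}\big(|\Delta\phi_{k+j}|+|\Delta\omega_{k+j}|^{1/2}\big),\qquad \chi_k^2=\|\Delta e_k\|^2+\|\Delta d_k\|^2 .$$

Then $\epsilon_{k+1}\le2\epsilon_k$ and $\sum\epsilon_k^4\le C\Sigma$.

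**Lemma 3.1.** There is $\bar\epsilon>0$, depending only on $\mathcal P$, such that for every $k\ge1$ with $\epsilon_k\le\bar\epsilon$,

$$|\langle m_k,d_k\rangle|\le T_k+C(\chi_k+\epsilon_k\rho_{k-1})\rho_k,\tag{11}$$

$$\rho_k^2+\gamma(T_k+\chi_k^2)\le(1+C\epsilon_k^2)\rho_{k-1}^2.\tag{12}$$

**Proof.** From (5),
$$\Delta p_k=\beta_{k-1}d_{k-1}-a_k(e_k+d_k),\qquad \Delta q_k=c_ke_k-\delta_{k-1}(e_{k-1}-d_{k-1}).$$
Consequently,

$$\|\Delta p_k-m_k\|+\|\Delta q_k+m_k\|\le C(\chi_k+\epsilon_k\rho_{k-1}).\tag{13}$$

Since $0\le\langle\Delta q_k,d_k\rangle\le T_k$, this proves (11).

Apply (7), with the parameters of step $k$, to $v=d_{k-1}$ and $y=-a_ke_{k-1}-\delta_kd_{k-1}$, using $(\Delta e_k,\Delta d_k)$ in place of $(e,d)$. We obtain
$$\tfrac{a_k^2}2(\rho_k^2-\rho_{k-1}^2)+D(\Delta e_k,\Delta d_k)+a_kT_k=-a_kJ_k,$$
where
$$J_k=\Delta\beta_k\langle d_{k-1},d_k+\Delta e_k\rangle-\Delta\delta_k\langle e_{k-1}-d_{k-1},d_k\rangle .$$

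Write $\bar\rho=\rho_k+\rho_{k-1}$. Replacing $e_{k-1},d_{k-1}$ by $e_k,d_k$ gives
$$J_k=\Delta a_k\|d_k\|^2-\Delta\delta_k\langle e_k,d_k\rangle+O(\epsilon_k\chi_k\bar\rho).$$
Now $\Delta a_k=-\delta_k\Delta\phi_k+O(\epsilon_k^2)$ and $\Delta\delta_k=a_k\Delta\phi_k+O(\epsilon_k^2)$. Therefore
$$J_k=\Delta\phi_k\langle m_k,d_k\rangle+O(\epsilon_k\chi_k\bar\rho+\epsilon_k^2\bar\rho^2).$$
By (11), $|J_k|\le\epsilon_kT_k+C(\epsilon_k\chi_k\bar\rho+\epsilon_k^2\bar\rho^2)$. Since $D(\Delta e_k,\Delta d_k)\ge\gamma\chi_k^2$, Young's inequality yields (12) for small $\epsilon_k$. $\square$

**Lemma 3.2.** Put $U_k=Z_k-h_kL_k$ and $Q_k=\rho_{k-1}^2+S_{k-1}+S_k$. If $k\ge1$ and $\epsilon_k\le\bar\epsilon$, then

$$\Delta L_k=\frac{\|m_k\|^2-\omega_k^2\|d_k\|^2}{a_k}+O(T_k+\chi_k\rho_{k-1}+\epsilon_k\rho_{k-1}^2),\tag{14}$$

$$|U_k|\le\tfrac14|U_{k-1}|+C(\epsilon_k|L_{k-1}|+Q_k).\tag{15}$$

**Proof.** By (6) at steps $k-1$ and $k$,
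$$0\le\Delta\Phi_k-\langle p_{k-1},d_k+\Delta e_k\rangle-\langle q_{k-1},d_k\rangle\le T_k .$$
Hence
$$\Delta L_k=\langle p_{k-1}+q_{k-1},d_k\rangle-\langle\Delta p_k,e_k\rangle+O(T_k).$$
By (5), (12) and (13), up to the error in (14) this equals $\langle\delta_ke_k-a_kd_k,d_k\rangle-\langle m_k,e_k\rangle$. That expression is exactly the main term of (14). In particular, $\Delta L_k=O(\rho_{k-1}^2)$ by (12).

The second inequality in (6) gives
$$0\le\langle q_k,d_k\rangle-f_2(x_2^{k+1})+f_2(x_2^k)\le T_k .$$
Thus $\langle q_k,d_k\rangle=O(Q_k)$. Since also $0\le\langle q_k,v_{k+1}\rangle\le S_k$, we get $\langle q_k,v_k\rangle=O(Q_k)$. Using (5) and $y_k=c_ke_k-q_k$, we find
$$\begin{aligned}Z_k&=\langle\delta_k(e_k-d_k),v_{k+1}\rangle+O(Q_k),\\ Z_{k-1}&=\langle c_ke_k,v_{k+1}\rangle+O(Q_k),\\ L_k&=\langle\delta_ke_k-a_kd_k,v_{k+1}\rangle+O(Q_k).\end{aligned}$$
By (4), $\delta(e-d)=\kappa ce+(1-\kappa)h(\delta e-ad)$. It follows that
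$$Z_k=\kappa_kZ_{k-1}+(1-\kappa_k)h_kL_k+O(Q_k).$$
Equivalently, $U_k=\kappa_k(U_{k-1}-h_k\Delta L_k-\Delta h_kL_{k-1})+O(Q_k)$, which implies (15). $\square$

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold, $(\alpha_k,\beta_k)\in\mathcal P$, and $\Sigma<\infty$. Then, for every saddle point,

$$\sup_k\|w_k\|^2+\sum_{k\ge0}(\rho_k^2+S_k)\le Ce^{C\Sigma}\|w_0\|^2.\tag{16}$$

The iterates of Algorithm 3.1 converge weakly to a saddle point, and hence in norm in finite dimension.

**Proof.** *Step 1: correcting the energy.* For $k\ge1$, put $V_k=E_k-g_kL_{k-1}$, $Y_k=\epsilon_k|U_{k-1}|$, and
$$\mathcal R_k=\epsilon_kQ_k+\epsilon_k^2\rho_{k-1}\|w_k\|+|\Delta\omega_{k+1}|\,\|w_k\|^2 .$$
Assume first that $\epsilon_k\le\bar\epsilon$. From (10), (12) and (15),

$$Y_{k+1}\le\tfrac12Y_k+C\mathcal R_k,\qquad \rho_k^2-\rho_{k-1}^2\le-\gamma(T_k+\chi_k^2)+C\mathcal R_k.\tag{17}$$

The last identity in (4) gives $h_k\Delta\delta_{k+1}-\Delta g_{k+1}=O(\epsilon_k^2)$. Hence (9) and (10) yield
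$$V_{k+1}-V_k=-a_kS_k-(D_k+g_k\Delta L_k)+\Delta\delta_{k+1}U_k+O(\mathcal R_k).$$
By (8), (11), (14) and $-a_k/3\le g_k\le0$,
$$D_k+g_k\Delta L_k\ge\tfrac16\|m_k\|^2+\tfrac12\beta_k^2\|d_k\|^2-C(T_k+\chi_k\rho_{k-1}+\epsilon_k\rho_{k-1}^2).$$
The first two terms sum to at least $\gamma\rho_k^2$, and $\rho_k^2\ge\frac12\rho_{k-1}^2-\chi_k^2$. Also $|\Delta\delta_{k+1}U_k|\le CY_{k+1}$. By (17) and Young's inequality, there is a constant $\gamma_0>0$ such that

$$V_{k+1}-V_k\le-2\gamma_0(\rho_{k-1}^2+S_k)+C(T_k+\chi_k^2+Y_k+\mathcal R_k).\tag{18}$$

*Step 2: the Lyapunov inequality.* Define
$$\mathcal V_k=V_k+\gamma_0S_{k-1}+\Lambda(\rho_{k-1}^2+Y_k).$$
Choose $\Lambda$ large, depending only on $\mathcal P$. By (10), $\mathcal V_k\ge\frac12E_k+\gamma_0S_{k-1}+\rho_{k-1}^2$ for all $k\ge1$. When $\epsilon_k\le\bar\epsilon$, (17) and (18) give
$$\mathcal V_{k+1}-\mathcal V_k\le-\gamma_0Q_k+C\mathcal R_k .$$
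The middle term of $C\mathcal R_k$ is at most $\frac{\gamma_0}4\rho_{k-1}^2+C\epsilon_k^4\|w_k\|^2$. After decreasing $\bar\epsilon$, its first term is at most $\frac{\gamma_0}4Q_k$. Thus

$$\mathcal V_{k+1}\le\big(1+C\epsilon_k^4+C|\Delta\omega_{k+1}|\big)\mathcal V_k-\tfrac{\gamma_0}2Q_k.\tag{19}$$

If instead $\epsilon_k>\bar\epsilon$, then (10) gives $\mathcal V_{k+1}+Q_k\le C\mathcal V_k$, so (19) still holds with a larger $C$. Since $\mathcal V_1\le C\|w_0\|^2$, iterating (19) proves (16). It also shows that $\mathcal V_k$ converges.

*Step 3: convergence.* We have $\rho_k\to0$ and $\omega_k\to\omega_\infty>0$. By (10), $S_k,L_k,Z_k\to0$. Hence $\|y_k\|^2+\omega_\infty^2\|v_k\|^2$ converges, for every choice of saddle point.

By Assumption 2.1 the iterates are bounded. Let $(\bar x,\lambda^*+\bar y)$ be a weak cluster point. Since $e_k\to0$ and $\Phi_k\to0$, weak lower semicontinuity shows that $\bar x$ solves (1). Along the subsequence, $p_k\rightharpoonup\bar y$ and $q_k\rightharpoonup-\bar y$. Adding the inequalities (6) and passing to the limit gives
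$$f_1(x_1)+f_2(x_2)\ge\langle\bar y,A_1x_1+A_2x_2-b\rangle\quad\text{for all }x.$$
Thus the cluster point is a saddle point.

Opial's lemma [18, Lemma 2.47] states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set. Apply it to $(A_2x_2^k,\lambda^k)$ in the weighted norm above. Assumption 2.1 and $e_k\to0$ then give weak convergence of $x^k$. $\square$

### 3.3 Convergence rate

For $n\ge1$, put $\Gamma_n=\sum_{k=1}^na_k$ and define the averages
$$\bar x_1^n=\frac1{\Gamma_n}\sum_{k=1}^na_kx_1^{k+1},\qquad \bar x_2^n=\frac1{\Gamma_n}\sum_{k=1}^n(\beta_kx_2^{k+1}+\delta_kx_2^k).$$

**Theorem 3.2.** Under the hypotheses of Theorem 3.1, with $C_\Sigma=Ce^{C\Sigma}$,
$$\min_{k\le n}\rho_k^2\le\frac{C_\Sigma\|w_0\|^2}n,\qquad \|A_1\bar x_1^n+A_2\bar x_2^n-b\|\le\frac{C_\Sigma\|w_0\|}n,$$
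$$|\theta(\bar x^n)-\theta(x^*)|\le\frac{C_\Sigma\|w_0\|(\|w_0\|+\|\lambda^*\|)}n .$$
If in addition $\sup_n\sum_{k=n}^{2n}|\Delta\alpha_k|^2<\infty$, then $\rho_n^2=o(1/n)$.

**Proof.** The first bound follows from (16). By (5), $A_1\bar x_1^n+A_2\bar x_2^n-b=(y_1-y_{n+1})/\Gamma_n$, which gives the second. Convexity gives
$$0\le f_1(\bar x_1^n)+f_2(\bar x_2^n)\le \frac{C}{\Gamma_n}\sum_{k=0}^nS_k,$$
and the third bound follows from the definition of the $f_i$.

Under the additional hypothesis, the sums $\sum_{k=n}^{2n}\epsilon_k^2$ are bounded. By (12), for large $n$ and $n/2\le k\le n$, the value $\rho_n^2$ is at most a fixed multiple of $\rho_k^2$. So $n\rho_n^2$ is at most a fixed multiple of $\sum_{k\ge n/2}\rho_k^2$, which tends to zero. $\square$

### 3.4 A variant with unrestricted increments

Assume (3), and choose $\alpha_{k+1}$ before step $k$. Put
$$\tilde a_k=\sqrt{\omega^2-\delta_k\delta_{k+1}},\qquad \hat a_k=\tilde a_k+\delta_{k+1}-\delta_k,\qquad \tilde c_k=\frac{\tilde a_k(\tilde a_k+\delta_{k+1})}{\hat a_k}.$$
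Use the penalties $\tilde a_k$ and $\tilde c_k$ in the two subproblems, and set $\lambda^{k+1}=\lambda^k-\tilde a_ke_k-\delta_kd_k$. This step coincides with (2) whenever $\alpha_{k+1}=\alpha_k$.

**Theorem 3.3.** Under Assumptions 2.1 and 2.2, this variant converges weakly to a saddle point for every sequence $\{\alpha_k\}$ in a compact subinterval of $(1,+\infty)$.

**Proof.** Define $p_k,q_k$ using the new penalties, so that (6) remains valid. Expand
$$E_{k+1}-E_k+\tilde a_k\langle p_k,u_{k+1}\rangle+\hat a_k\langle q_k,v_{k+1}\rangle$$
in $y_k,v_k,e_k,d_k$. By the definitions of $\tilde a_k,\hat a_k,\tilde c_k$, every term containing $y_k$ or $v_k$ cancels. What remains is
$$-\tfrac12\|\tilde a_ke_k+(\tilde a_k-\delta_k)d_k\|^2-\tfrac12\delta_k(\delta_{k+1}+2\tilde a_k-2\delta_k)\|d_k\|^2 .$$
Since $\tilde a_k>\omega/\sqrt2>\delta_k$, we have $\hat a_k\ge\gamma$, and the displayed expression is at most $-\gamma\rho_k^2$. Hence $E_k$ decreases and $\sum(\rho_k^2+S_k)<\infty$. Also $y_{k+1}+q_k=O(\rho_k)$, so $Z_k\to0$. Step 3 of the proof of Theorem 3.1 now applies. $\square$

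## 4 Counterexamples

We return to (2). Fix a compact interval $I\subset(1,+\infty)$ of positive length and a Lipschitz function $B:I\to(0,+\infty)$, and let $\beta_k=B(\alpha_k)$. In polar coordinates this rule is $\omega=\Omega(\phi)$ on an interval $J$. Rule (3) is the case where $\Omega$ is constant. In this section constants may depend on $I$ and $B$.

### 4.1 The iterative scheme for a test problem

For small $\tau_0>0$ and $\mu\ge0$, set
$$K(\xi,\eta)=\tau_0R^{-\mu}\big(-\xi\eta+N\mu(\xi^2-\eta^2)\big),\qquad R=\sqrt{\xi^2+\eta^2},\qquad K(0,0)=0.$$
This function is $C^1$, with $\nabla K(0)=0$. If $N\mu\le1$, then away from the origin both $K_{\xi\xi}$ and $-K_{\eta\eta}$ have the form $\tau_0R^{-\mu}\mu(2N+O(1))$, with an absolute implied constant. Fix $N$ so large that $K$ is convex in $\xi$ and concave in $\eta$.

The test problem has $x_1\in\mathbb R^2$, $x_2\in\mathbb R$, and

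$$\theta_1(x_1)=\sup_\eta\{x_{1,2}\eta+K(x_{1,1},\eta)\},\quad\theta_2=0,\quad A_1=I_2,\quad A_2=(-1,0)^\top,\quad b=0.\tag{20}$$

The function $\theta_1$ is closed, proper and convex. It is finite everywhere if $\mu>0$, and is the indicator of the line $x_{1,2}=\tau_0x_{1,1}$ if $\mu=0$. Since $K$ is convex-concave, at every $(\xi,\eta)$ we have

$$(K_\xi,\eta)\in\partial\theta_1(\xi,-K_\eta).\tag{21}$$

In particular, the origin is a saddle point.

Write $x_2^k=\xi_k$ and $\lambda^k=(\ell_k,\eta_k)$, and start from $\xi_0=1$, $\lambda^0=0$. Put $R_k=\|(\xi_k,\eta_k)\|$, $\tau_k=\tau_0R_k^{-\mu}$, and $\nu_k=\mu+\tau_k$. Define
$$t_0=h_0,\qquad t_{k+1}=\kappa_kt_k+(1-\kappa_k)h_k,$$
$$s_k=\frac1{a_k}\Big(1-\frac{\delta_k}{c_k}t_k\Big)=\frac{a_k+\delta_k(t_{k+1}-t_k)}{\omega_k^2}.$$
The last equality follows from (4). We have $0<t_k<1$, and therefore $1/c_k\le s_k\le1/a_k$.

**Lemma 4.1.** As long as $\nu_0,\dots,\nu_k$ stay below a sufficiently small constant,

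$$\xi_{k+1}=\xi_k+\tau_ks_k\eta_k+O(\nu_k\tau_kR_k),\qquad \eta_{k+1}=\eta_k-\tau_ka_k\xi_k+O(\nu_k\tau_kR_k).\tag{22}$$

**Proof.** We prove by induction that $\zeta_k=\ell_k+\tau_kt_k\eta_k$ satisfies $|\zeta_k|\le C_0\nu_k\tau_kR_k$. Initially $\zeta_0=0$. Assume the bound at step $k$, with $C_0\nu_k\le1$, and drop the index. Then $|\ell|\le2\tau R$.

By (21), the first subproblem is solved by $x_1=(\xi',-K_\eta(\xi',\eta'))$ whenever
$$\xi'=\xi+\frac{\ell-K_\xi(\xi',\eta')}a,\qquad \eta'=\eta+aK_\eta(\xi',\eta').$$
On the disc of radius $R/2$ about $(\xi,\eta)$, we have $\nabla K=O(\tau R)$ and $\nabla^2K=O(\tau)$. The contraction principle gives a solution within $O(\tau R)$ of the center. At that solution, $\nabla K=-\tau(\eta,\xi)+O(\nu\tau R)$.

The remaining updates are $\xi^+=\xi'-\ell/c$, $\eta^+=\eta'$, and $\ell^+=\delta\ell/c-\delta(\xi^+-\xi)$. Up to errors $O(\nu\tau R)$, they read
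$$\xi^+=\xi+\frac{\tau\eta}a+\frac{\delta\ell}{ac},\qquad \eta^+=\eta-\tau a\xi,\qquad \ell^+=\kappa\ell-(1-\kappa)h\tau\eta .$$
Thus $R,\tau,\nu$ change by factors $1+O(\tau)$, and $|\zeta^+|\le\frac14|\zeta|+C\nu\tau R$, with $C$ independent of $C_0$. Taking $C_0=4C$ closes the induction. Substituting $\ell=\zeta-\tau t\eta$ gives (22). $\square$

By (22), the polar angle of $(\xi_k,\eta_k)$ decreases by between $\gamma\tau_k$ and $C\tau_k$ at each step, while $\log R_k$ changes by $O(\tau_k)$. Divide the steps into *turns*: minimal consecutive blocks over which the angle decreases by at least $2\pi$. Within a turn, $R_k$ and $\tau_k$ vary by bounded factors, and the number of steps is comparable to $1/\tau_k$.

Put
$$z_k=\max\{2\xi_k\eta_k/R_k^2,\,0\}.$$
For each fixed $z<1$, a fixed positive fraction of every turn consists of consecutive steps with $z_k\ge z$.

Finally, let $\omega_*=\max_J\Omega$ and $F_k=\frac12(\omega_*^2\xi_k^2+\eta_k^2)$. Then (22) gives

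$$F_{k+1}-F_k=\tau_k(\omega_*^2s_k-a_k)\xi_k\eta_k+O(\nu_k\tau_kR_k^2).\tag{23}$$

### 4.2 Divergence results

**Theorem 4.1.** If $\Omega$ is not constant, there are a problem (20) with finite-valued objective and a sequence $\{\alpha_k\}\subset I$ with $|\Delta\alpha_k|=\mathcal O(1/k)$ for which the iterates are unbounded.

**Proof.** Choose $\phi_*,\phi'\in J$ with $\Omega(\phi')<\Omega(\phi_*)=\omega_*$. Take $\tau_0=\mu>0$ small and use the feedback
$$\phi_k=\phi_*+z_k(\phi'-\phi_*).$$
While $\tau_k\le2\mu$, Lemma 4.1 applies and $\Delta\phi_{k+1}=O(\tau_k)$. The recursion
$$t_{k+1}-h_{k+1}=\kappa_k(t_k-h_k)-\Delta h_{k+1}$$
gives $t_k-h_k=O(\mu)$, so $s_k=a_k/\omega_k^2+O(\mu)$. By (23),
$$F_{k+1}-F_k=\tau_ka_k\Big(\frac{\omega_*^2}{\omega_k^2}-1\Big)\xi_k\eta_k+O(\mu\tau_kR_k^2).$$
The main term vanishes when $\xi_k\eta_k\le0$ and is otherwise nonnegative. It is at least $\gamma\tau_kR_k^2$ when $z_k$ is close to 1. For small $\mu$, every turn therefore multiplies $F$ by at least a fixed factor greater than one.

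In particular, $R_k$ stays above a positive constant independent of $\mu$. For small $\mu$ this preserves $\tau_k\le2\mu$ for all $k$, and so $R_k\to\infty$.

The length of a turn is comparable to $F^{\mu/2}/\mu$, and these values grow at least geometrically. For the fixed $\mu$, the elapsed time $k$ is therefore $\mathcal O(1/\tau_k)$. Hence $|\Delta\alpha_{k+1}|=O(\tau_k)=\mathcal O(1/k)$. $\square$

**Theorem 4.2.** If $\Omega$ is constant, there is a sequence $\{\alpha_k\}\subset I$ with $\sum|\Delta\alpha_k|^r<\infty$ for every $r>4$ such that:

(a) $\sup_k\|w_k\|/\|w_0\|$ is unbounded over the problems (20) with $\mu=0$;

(b) the iterates are unbounded on a single problem in Hilbert space satisfying Assumptions 2.1 and 2.2.

**Proof.** Take $\mu=0$, so that $\tau_k\equiv\tau$. Let $\phi_*$ be the left endpoint of $J$, with corresponding values $\delta_*$ and $h_*$.

*Step 1: one stage of growth.* Suppose $\phi_0,\dots,\phi_n$ are given, with $\phi_n=\phi_*$. Put $\sigma=A\sqrt\tau$, where the constant $A$ is chosen below and $\tau$ is then taken small. For $k>n$, let
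$$\phi_k=\begin{cases}\phi_*+\sigma,&k\text{ odd and }z_k>0,\\ \phi_*,&\text{otherwise.}\end{cases}$$
The point $(\xi_k,\eta_k)$ spends its first $\gamma/\tau$ steps in the fourth quadrant, where $z_k=0$. For $\tau$ small in terms of $n$, it follows that $t_k=h_*+O(\tau)$ by the end of this period. We count turns from that time.

Both $h$ and $\delta$ have positive derivatives on $J$. With $h^+=h(\phi_*+\sigma)$, we therefore have $t_k\le h^+$ from then on. A step with $\phi_k=\phi_*+\sigma$ follows a step with $\phi_{k-1}=\phi_*$. At such a step,
$$t_k\le h_*+\tfrac14(h^+-h_*),\qquad t_{k+1}-t_k\ge\tfrac9{16}(h^+-h_*)\ge\gamma\sigma,\qquad \delta_k-\delta_*\ge\gamma\sigma .$$

Since $\Omega$ is constant, $\omega_*^2s_k-a_k=\delta_k(t_{k+1}-t_k)$. Put
$$\tilde F_k=F_k-\tau\delta_*t_k\xi_k\eta_k=(1+O(\tau))F_k .$$
By (22) and (23),
$$\tilde F_{k+1}-\tilde F_k=\tau(\delta_k-\delta_*)(t_{k+1}-t_k)\xi_k\eta_k+O(\tau^2R_k^2).$$
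The main term is zero at even steps and at least $\gamma\sigma^2\tau z_kR_k^2$ at odd steps. Each turn thus multiplies $\tilde F$ by at least $1+(\gamma A^2-C)\tau$, where $\gamma$ and $C$ do not depend on $A$ or $n$. Fix $A$ so that this factor is at least $1+\tau$.

Given $M>1$, we can therefore stop at an index with $R_k\ge M$ and $\phi_k=\phi_*$ after at most $C_M\tau^{-2}$ steps. For fixed $r$ and $M$, the new increments contribute $\mathcal O(\tau^{r/2-2})$ to $\sum|\Delta\phi_k|^r$. If $r>4$, this tends to zero with $\tau$.

*Step 2: concatenation.* Starting with $\phi_0=\phi_*$, repeat Step 1. At stage $j$, take $M=4^j$ and choose $\tau^{(j)}$ so small that the new increments satisfy $\sum|\Delta\phi_k|^{4+1/j}\le2^{-j}$. All increments are less than one, so the resulting sequence has the required summability. On the problem with $\tau=\tau^{(j)}$, it gives $\sup_kR_k\ge4^j$. This proves (a).

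For (b), take the Hilbert direct sum of these problems. Its first objective is the indicator of a closed subspace, and its constraint operators are isometries. Start from $x_2^0=(2^{-j})_{j\ge1}$ and $\lambda^0=0$. By linearity, component $j$ reaches norm at least $2^j$. $\square$

### 4.3 Discussion

The preceding results classify all Lipschitz rules.

**Theorem 4.3.** Let $I$ and $B$ be as above. Put $r_*=4$ if $B(\alpha)\sqrt{2\alpha^2-2\alpha+1}$ is constant on $I$, and $r_*=1$ otherwise. For scheme (2) with $\beta_k=B(\alpha_k)$, and any $r>0$, the following are equivalent:

(i) $r\le r_*$.

(ii) Every sequence in $I$ with $\sum|\Delta\alpha_k|^r<\infty$ gives weak convergence to a saddle point, from every starting point, on every Hilbert-space problem satisfying Assumptions 2.1 and 2.2.

(iii) For every such sequence there is a constant $C'$ with $\sup_k\|w_k\|\le C'\|w_0\|$ for all starting points and all finite-dimensional problems satisfying those assumptions.

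**Proof.** Under (i), $\Sigma<\infty$, so Theorem 3.1 gives (ii) and (iii). If $r>r_*$, Theorem 4.1 or Theorem 4.2 refutes both. $\square$

The three most obvious rules hold $\beta$, $\alpha\beta$ or $(2\alpha-1)\beta$ fixed. All three have $r_*=1$. The last is the normalization used in [3], whose results for constant parameters are unaffected.

The proof of Theorem 4.2 also explains the exponent. Alternating the parameter with amplitude $\sigma$ changes the ratio of primal to dual speed by order $\sigma^2$. A spiral of frequency $\tau$ can then gain energy at a rate of order $\sigma^2\tau$, against losses of order $\tau^2$. The best net gain is of order $\sigma^4$. Running the feedback in Step 1 forever shows that, even under (3), arbitrarily small nonvanishing increments can cause divergence in three variables.

## 5 Conclusions

For SGADMM without proximal terms and with $\alpha$ in a compact subinterval of $(1,+\infty)$, rule (3) is the only Lipschitz rule that permits a summability exponent greater than one. Under it, fourth-power summability suffices. The exponent is optimal in Hilbert space and for bounds uniform over finite-dimensional problems.

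We have not determined whether a larger exponent suffices under (3) for convergence on each fixed finite-dimensional problem. Proximal terms and the endpoint $\alpha=1$ are also not covered.
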